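\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\conp}{\stackrel{P}{\to}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathcal L}}

\begin{document}
\title{When Are the Principal Components of Rough Functional Data Gaussian?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For rough functional data, whose effective rank is proportional to the sample size $N$, empirical eigenfunctions remain random in large samples. We determine when their distribution is universal. Suppose that the covariance has a limiting eigenvalue profile and that linear functionals of the data have bounded moments of an order above four. Then two properties are equivalent: quadratic forms of a single curve obey a law of large numbers; and, after every bounded linear filter with a limiting profile, all but $o(N)$ bulk eigenfunctions are close in $L^2$ to explicit Gaussian functions. No independence within a curve and no rate of concentration is needed. If the law of large numbers holds uniformly over the sample and there are finitely many spikes, the Gaussian law also covers the leading components, and it holds simultaneously for all linear combinations of eigenfunctions in a narrow spectral window. This extends the phase transition of Kutta, D\"ornemann and Kokoszka to non-Gaussian curves and proves their conjecture on subcritical eigenfunctions. The proofs rest on an entropy inequality and on a new bound for the complexity of the non-Gaussian directions of a random vector.
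\end{abstract}

\section{Introduction}

Functional principal component analysis (FPCA) summarizes a sample of curves by the eigenfunctions of its empirical covariance operator. These functions are plotted, interpreted, rotated and used as a basis for further analysis. For a fixed distribution and a fixed index, their sampling behavior is classical: they equal the population eigenfunctions up to an asymptotically Gaussian error of order $N^{-1/2}$ \citep{DPR}. \citet{KDK} observed that this description fails for temperature and river discharge curves. They proposed a Gaussian model for \emph{rough} data, in which the number of relevant eigenvalues is proportional to $N$, and found a phase transition for the angle between empirical and population eigenfunctions.

An angle measures how wrong an eigenfunction is, but it does not tell the analyst what has been computed instead. Moreover, real curves are not Gaussian, and their Karhunen--Lo\`eve scores are uncorrelated without being independent. Two examples show what is at stake.

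\medskip\noindent\textbf{Example 1} Let $U$ be a stationary process with short memory, such as a shot noise or a nonlinear autoregression, and let each curve be a copy of $\sqrt N\,U(Nt)$, $t\in[0,1]$. The curves may be skewed and may have jumps. We will see that each leading eigenfunction nevertheless looks like a path of a stationary Gaussian process, whose spectrum depends only on that of $U$.

\medskip\noindent\textbf{Example 2} Now multiply each curve by $\sqrt2$ on one half of $[0,1]$, chosen by a coin toss, and by zero on the other half. One may think of a wet season that comes early in some years and late in others. The empirical covariance is block diagonal, so it has an eigenbasis in which every function lives on one half. For Gaussian data with the same covariance, the leading eigenfunctions spread evenly over both halves.

\medskip\noindent\textbf{Interpretation} The covariance operator determines the appearance of the principal components for some distributions and not for others, and moment conditions cannot separate the two cases. This paper finds the condition that does.

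\medskip\noindent\textbf{Main contributions} We work with a limiting eigenvalue profile and bounded moments of an order above four. \emph{In this setting, the empirical eigenfunctions follow an explicit Gaussian law under all linear filters if and only if quadratic forms of a curve satisfy a law of large numbers} (Theorem~\ref{thm:iff}). The Gaussian law concerns an eigenfunction as a whole, in the $L^2$-norm, and allows $o(N)$ exceptional indices. With a uniform law of large numbers and finitely many spikes, there are no exceptions in the bulk or at the top of the spectrum. The law then holds even for linear combinations of neighboring eigenfunctions that are chosen after seeing the data (Theorem~\ref{thm:all}). As a consequence, we obtain the distribution of the leading eigenfunctions on both sides of the phase transition (Theorem~\ref{thm:bbp}).

\medskip\noindent\textbf{Organization of the paper} Section~\ref{sec:main} states the model and the results and compares them with earlier work. In the Supplement, Section~\ref{sec:proofs} contains the proofs and Section~\ref{sec:back} the published results on which they rely.

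\section{Main results}\label{sec:main}

\subsection{Definitions and notations}

Let $X,X_1,\dots,X_N$ be i.i.d.\ centered random functions in $L^2=L^2([0,1])$, whose law may depend on $N$. The covariance operator $C$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $e_n$. The eigensystem of $\widehat C=N^{-1}\sum_iX_i\otimes X_i$ is $(\hat\lambda_k,\hat e_k)_k$. We write $\op{\cdot}$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms. Limits refer to $N\to\infty$, and ``w.h.p.'' means with probability tending to one.

The laws of two random functions are compared by
\[
d(U,V)=\inf\E\min(1,\|U-V\|),
\]
where the infimum is over all couplings. By Kantorovich--Rubinstein duality, $d(U,V)$ is the supremum of $|\E F(U)-\E F(V)|$ over $1$-Lipschitz maps $F:L^2\to[0,1]$. A \emph{test family} is a sequence of deterministic finite sets $\mathcal F_N$ of $1$-Lipschitz maps $L^2\to\R$ with $\log|\mathcal F_N|=o(N)$.

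\subsection{A model for rough non-Gaussian data}

The following two conditions are imposed throughout.
\begin{enumerate}[label=(A-\arabic*)]
\item\label{A1} (On the covariance) There is a non-increasing \emph{bulk function} $b:[0,\infty)\to[0,\infty)$ with $0<\int b<\infty$ and $\int_0^\infty|\lambda_{\lceil Nx\rceil}-b(x)|\,dx\to0$.
\item\label{A2} (On the moments) For some $q>4$, $\ \sup_N\sup_{\|g\|\le1}\E|\ip Xg|^q<\infty$.
\end{enumerate}
The next condition is the subject of our characterization. The supremum is over deterministic operators.
\begin{enumerate}[resume,label=(A-\arabic*)]
\item\label{A3} (On quadratic forms) $\sup_{\op\Lambda\le1}\E|\ip X{\Lambda X}-\Tr[\Lambda C]|=o(N)$.
\end{enumerate}
For statements about every eigenfunction we need two more.
\begin{enumerate}[resume,label=(A-\arabic*)]
\item\label{A4} (On uniformity over the sample) For each $\epsilon>0$,
\[
\sup_{\op\Lambda\le1}\PR\big(|\ip X{\Lambda X}-\Tr[\Lambda C]|>\epsilon N\big)=o(1/N).
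\]
\item\label{A5} (On the spikes) For a fixed $K\ge0$ and numbers $s_1>\dots>s_K>b(0)$, we have $\lambda_k\to s_k$ for $k\le K$ and $\lambda_{K+1}\to b(0)$. The function $b$ is Lipschitz continuous at $0$.
\end{enumerate}

\begin{rem} We comment on these conditions.
\begin{itemize}
\item[1)] The Gaussian model of \citet{KDK} satisfies all five. Condition \ref{A4} implies \ref{A3}, and Section~\ref{sec:dep} verifies it for weakly dependent curves.
\item[2)] Condition \ref{A3} is known from the study of eigenvalues. \citet{BZ} derived the Mar\v cenko--Pastur law from a condition of this type. For isotropic vectors, \citet{Yas} showed that it is necessary and sufficient for this law to hold after all projections.
\item[3)] Recent local laws for dependent coordinates \citep{FMPW,MM} require quadratic forms to fluctuate on the optimal scale, here $N^{1/2+\epsilon}$, outside events of probability smaller than every power of $N$. In \ref{A3} the fluctuations only have to be $o(N)$.
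\end{itemize}
\end{rem}

\subsection{A Gaussian law for FPCA}

\textbf{Preliminaries} For complex $y\notin[0,b(0)]$, put
\[
\psi(y)=y\Big(1+\int_0^\infty\frac{b(x)}{y-b(x)}dx\Big),\qquad J(y)=\int_0^\infty\frac{b(x)^2}{|y-b(x)|^2}dx .
\]
For $\im z>0$, the equation $\psi(y)=z$ has a unique solution $y(z)$ in the upper half-plane, and $y(\cdot)$ extends continuously to the real line (Lemma~\ref{lem:biane}). The function $-1/y(z)$ is the Stieltjes transform of a probability measure $\mu$, the limiting distribution of $\hat\lambda_1,\dots,\hat\lambda_N$ under \ref{A3}. On $(0,\infty)$, $\mu$ has a continuous density, which is positive exactly on the \emph{bulk}
\[
\mathcal B=\{E>0:\im y(E)>0\}.
\]
The quantiles of $\mu$ are $E_k=\sup\{E:\mu([E,\infty))\ge k/N\}$, $k\le N$. All but $o(N)$ of the positive ones lie in $\mathcal B$.

We call $E>0$ \emph{regular} if $E\in\mathcal B$, or if \ref{A5} holds and $y(E)\notin[0,b(0)]$. For regular $E$ and $y=y(E)$, define the Gaussian function
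\begin{equation}\label{e:G}
G_E=\frac{|y|}{\sqrt{NE}}\sum_{n>K}\frac{\sqrt{\lambda_n}}{|y-\lambda_n|}\,z_ne_n,\qquad z_n\text{ i.i.d. }\mathcal N(0,1),
\end{equation}
where $K=0$ if \ref{A5} is not assumed. The identity
\begin{equation}\label{e:id}
\psi(y)=|y|^2\int\frac b{|y-b|^2}+y\,(1-J(y))
\end{equation}
shows that
\begin{equation}\label{e:norm}
\E\|G_E\|^2\to1-y(1-J(y))/E .
\end{equation}
In the bulk, $J(y)=1$ and this limit is one.

Under \ref{A5}, let $y_+>b(0)$ solve $J(y_+)=1$. This is the critical threshold $1/\xi(\infty)$ of \citet{KDK}. The right endpoint of the support of $\mu$ is $E_+=\psi(y_+)$, and every $E\ge E_+$ is regular. Let $M$ be the number of \emph{supercritical} spikes $s_k>y_+$.

\medskip\noindent\textbf{Mathematical results} A \emph{filter} is a sequence of deterministic operators $\Phi=\Phi_N$ with bounded norms such that the covariance of $\Phi X$ satisfies \ref{A1} for some bulk function. The identity is a filter.

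\begin{theo}\label{thm:iff}
Under \ref{A1} and \ref{A2}, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Condition \ref{A3} holds.
\item For every filter $\Phi$,
\[
\frac1N\sum_{k:\,E_k\in\mathcal B}d\big(\hat e_k,G_{E_k}\big)\to0,
\]
where $\hat e_k$, $E_k$, $\mathcal B$ and $G_E$ refer to the data $\Phi X_1,\dots,\Phi X_N$.
\end{enumerate}
\end{theo}

Next, let $\widehat V(E,\eta)$ be the set of unit vectors in the span of all $\hat e_k$ with $|\hat\lambda_k-E|\le\eta$. Let $P_E$ be the projection on $e_k^\perp$ if $y(E)=s_k$ for some $k\le K$, and the identity otherwise.

\begin{theo}\label{thm:all}
Assume \ref{A1}--\ref{A5} and let $E$ be regular. For each $\epsilon>0$ there is $\eta>0$ such that, for every test family, w.h.p.
\[
|F(P_Eu)-\E F(G_E)|\le\epsilon\qquad\text{for all }u\in\widehat V(E,\eta)\text{ and all }F\in\mathcal F_N .
\]
\end{theo}

\begin{theo}\label{thm:bbp}
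Assume \ref{A1}--\ref{A5}.
\begin{enumerate}[label=(\roman*)]
\item If $k\le M$ and the sign is chosen so that $\ip{\hat e_k}{e_k}\ge0$, then
\[
\hat\lambda_k\conp\psi(s_k),\qquad d\big(\hat e_k,\;a_ke_k+G_{\psi(s_k)}\big)\to0,\qquad a_k=\Big(\frac{s_k\psi'(s_k)}{\psi(s_k)}\Big)^{1/2}.
\]
\item If $M<k=o(N)$, then $\hat\lambda_k\conp E_+$ and $d(\hat e_k,G_{E_+})\to0$.
\item If $k=k_N$ satisfies $E_k\to E\in\mathcal B$, then $\hat\lambda_k\conp E$ and $d(\hat e_k,G_E)\to0$.
\end{enumerate}
\end{theo}

Part (ii) gives $\ip{\hat e_k}{e_k}\conp0$ without a support condition on $b$, as conjectured by \citet{KDK}. It also covers a spike exactly at the threshold. In part (i), $s_k\psi'(s_k)/\psi(s_k)$ is the limit of the \emph{squared} inner product. This agrees with their proof, although their theorem is displayed without the square.

\medskip\noindent\textbf{Interpretation for FPCA} By \eqref{e:G}, a subcritical eigenfunction can be imitated by drawing one Gaussian curve with the bulk covariance and passing it through the operator $|y_+-C|^{-1}$. A supercritical eigenfunction is a shrunken copy of its target plus noise of the same kind. Skewness and jumps of the data leave no visible trace in this noise.

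Theorem~\ref{thm:all} shows that rotating the components does not help. Varimax, independent component analysis and projection pursuit, applied to $\hat e_{M+1},\dots,\hat e_k$ with $k=o(N)$, all return unit vectors in the span of these functions, and every such vector obeys the law of $G_{E_+}$. Taking $F=|\ip\cdot g|$, we see that this span is asymptotically orthogonal to all members of any deterministic dictionary of $e^{o(N)}$ unit vectors. This is in line with the poor approximations of mean functions reported by \citet{KDK}.

\medskip\noindent\textbf{Proof techniques} There are three main ingredients.\\
1) Under \ref{A3}, the truncated and standardized data have a set of only $e^{o(N)}$ exceptional directions. Every projection that is nearly orthogonal to each of them is nearly Gaussian (Lemma~\ref{lem:dir}). This replaces the independence of coordinates.\\
2) An approximate eigenvector can be perturbed within an ellipsoid whose volume is given by a determinant. We compare this volume with the probability that a fixed vector solves the eigenvalue equation. The result is an entropy inequality whose only spectral input is $\mu$.\\
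3) An elementary inequality (Lemma~\ref{lem:var}) shows that only the law \eqref{e:G} has enough entropy.

The idea of proving Gaussianity of approximate eigenvectors through entropy is due to \citet{BS}, who studied random regular graphs. The second step resembles a Kac--Rice computation \citep{ABC}. The first is in the spirit of the low-complexity gradients of \citet{CD}, and we combine it with a greedy decomposition as in \citet{FK}.

\begin{rem} We relate the results to earlier work and note their limits.
\begin{itemize}
\item[1)] For matrices with independent entries, asymptotic normality of finitely many projections of an eigenvector is due to \citet{BY}, \citet{BKYY} and, for general population covariances, \citet{DLY}. \citet{BL} allow a growing number of projections for generalized Wigner matrices. The variances in \eqref{e:G} appear in averaged form in \citet{LP}. With Gaussian noise, outlier eigenvectors have a representation as signal plus Gaussian vector \citep{MV}. For dependent coordinates with strongly concentrated quadratic forms, \citet{WWF} obtain outliers and their overlaps, and \citet{FMPW} and \citet{MM} obtain local laws and delocalization. Our theorems describe the entire eigenfunction under a condition that is also necessary, and they cover all approximate eigenfunctions.
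\item[2)] Condition \ref{A4} cannot be replaced by \ref{A3} in Theorem~\ref{thm:all}. Start from Gaussian data. With probability $N^{-1/2}$, replace a curve by $\pm\sqrt{EN}$ times one of $\lceil N^q\rceil$ additional orthonormal directions, chosen at random. This preserves \ref{A1}--\ref{A3}, but w.h.p.\ each such curve is itself an eigenfunction with eigenvalue $E$.
\item[3)] The necessity in Theorem~\ref{thm:iff} refers to the whole class of filters. We do not obtain rates, joint laws of several eigenfunctions, or fluctuations of a single coefficient on the scale $N^{-1/2}$.
\end{itemize}
\end{rem}

\subsection{Weakly dependent curves}\label{sec:dep}

We return to Example 1. Let $U$ be a centered process that is a function of independent innovations $(\varepsilon_l)_{l\in\mathbb Z}$, and let $U_j\in L^2([j-1,j])$ be its $j$th segment. A superscript $(l)$ indicates that $\varepsilon_l$ has been replaced by an independent copy. Following \citet{Wu}, assume that for some $q>4$
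\begin{equation}\label{e:dep}
\sup_j\E\|U_j\|^q<\infty,\qquad\big(\E\|U_j-U_j^{(l)}\|^q\big)^{1/q}\le\vartheta_{j-l},\qquad\sum_{l\in\mathbb Z}\vartheta_l<\infty .
\end{equation}

\begin{prop}\label{prop:dep}
Under \eqref{e:dep}, $X(t)=\sqrt N\,U(Nt)$ satisfies \ref{A2} and \ref{A4}. Suppose in addition that $\E U(s)U(t)=\int_\R e^{2\pi i\xi(s-t)}\mathfrak f(\xi)d\xi$ with a Lipschitz spectral density $\mathfrak f\not\equiv0$. Then \ref{A1}--\ref{A5} hold with $K=0$ and with $b$ the decreasing rearrangement of $\mathfrak f$. For $k$ as in Theorem~\ref{thm:bbp}(ii) or (iii), with limiting eigenvalue $E$, there is a coupling such that
\[
\int_0^1\big(\hat e_k(t)-V(Nt)\big)^2dt\conp0,
\]
where $V$ is the centered stationary Gaussian process with spectral density
\[
\frac{|y(E)|^2\,\mathfrak f}{E\,|y(E)-\mathfrak f|^2}.
\]
\end{prop}

\citet{KDK} noticed that higher eigenfunctions of temperature data resemble weakly dependent stationary time series. Proposition~\ref{prop:dep} proves this for the curves of Example 1 and identifies the series.

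\appendix
\bigskip
\begin{center}\LARGE\textbf{Supplement}\end{center}

\section{Proofs and technical details}\label{sec:proofs}

The letter $c$ denotes positive constants, and $\omega(\cdot)$ denotes quantities that do not depend on $N$ and tend to zero with their argument. Both may change from line to line. Inequalities are meant for large $N$, and inner products are extended bilinearly to complex vectors. Define $A:L^2\to\R^N$ by $(Ag)_i=\ip{X_i}g/\sqrt N$. Then $\widehat C=A^*A$, and we put $W=AA^*$.

For small $\rho>0$, let $p=\#\{n:\lambda_n\ge\rho\}$, which is of order $N$. Let $\Pi$ project on the span of $e_1,\dots,e_p$, which we identify with $\R^p$. The vectors $Y_i=(\lambda_n^{-1/2}\ip{X_i}{e_n})_{n\le p}$ are copies of an isotropic vector $Y$. Let $Z$ be the matrix with rows $Y_i^\top/\sqrt N$, and let $D=\operatorname{diag}(d_n)$ with $d_n=\rho\lfloor\lambda_n/\rho\rfloor$. Both are extended by zero to $L^2$. For fixed $\rho$, the number of distinct eigenvalues of $D$ is bounded. By \ref{A1},
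\begin{equation}\label{e:tail}
N^{-1}\sum_n(\lambda_n-d_n)\le N^{-1}\sum_n\min(\lambda_n,\rho)\le\omega(\rho).
\end{equation}
By \ref{A2}, $\|\Pi X\|^2/N$ has bounded second moments. Together with \eqref{e:tail}, this makes $\|X\|^2/N$ uniformly integrable, so \ref{A4} implies \ref{A3}. In Sections~\ref{sec:glob}--\ref{sec:core} we assume \ref{A1}--\ref{A3}.

\subsection{Analysis of the spectrum}\label{sec:glob}

\begin{lem}\label{lem:norm}
For each small $\rho$ there is a random set $S_0$ of $o_P(N)$ rows with the following property. If $A^\circ$ and $Z^\circ$ are obtained by setting these rows to zero, then w.h.p.
\[
\op{A^\circ}\le c,\qquad\op{A^\circ-Z^\circ D^{1/2}}\le\omega(\rho),\qquad\op{Z^\circ}\le c\rho^{-1/2},
\]
where $c$ does not depend on $\rho$. Under \ref{A4}, $S_0$ is empty w.h.p.
\end{lem}

\begin{proof}
We have $A-ZD^{1/2}=A\chi$, where $\chi$ is diagonal with entries $\chi_n=1-\sqrt{d_n/\lambda_n}$, and $\lambda_n\chi_n^2\le\lambda_n-d_n$. Let $S_0$ contain those $i$ for which $\|X_i\|^2$ or $\|\chi X_i\|^2$ exceeds its mean by more than $\rho N$. Its size is controlled by \ref{A3} or \ref{A4}. Off $S_0$, we have $\|X_i\|^2\le cN$ and $\|\chi X_i\|^2\le\omega(\rho)N$. For unit $g$, the variable $\ip{\chi X}g$ has variance at most $\rho$ and a bounded $q$th moment. By interpolation, its moment of a fixed order $q'\in(4,q)$ is at most $\omega(\rho)$. Now apply Lemma~\ref{lem:glpt}(a) with $\epsilon=1$ to rescaled versions of $X_i1\{i\notin S_0\}$ and $\chi X_i1\{i\notin S_0\}$. The third bound follows from the first.
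\end{proof}

\begin{lem}\label{lem:glob}
The empirical spectral distribution of $W$ converges weakly to $\mu$ in probability. For $\im z>0$, $y=y(z)$ and fixed $n$,
\begin{gather}
\ip{e_n}{(\widehat C-z)^{-1}e_n}-\frac y{z(\lambda_n-y)}\conp0,\label{e:iso}\\
\frac1N\log|\det(W-z)|\conp-1+\re\frac zy+\log|y|+\int\log\Big|1-\frac by\Big|.\label{e:det}
\end{gather}
\end{lem}

\begin{proof}
We use the leave-one-out argument of \citet{BZ}. Let $R=(\widehat C-z)^{-1}$, and let $R_i$ be the resolvent without the $i$th summand. Put
\[
y_N=z\big(1+N^{-1}\E\Tr[CR]\big),\qquad y_{N,i}=z\big(1+N^{-1}\ip{X_i}{R_iX_i}\big).
\]
Both have imaginary part at least $\im z$, and $y_N$ is bounded. The Sherman--Morrison formula and \ref{A2} give $|\Tr[C(R-R_i)]|\le c$ and $\E|\ip{e_n}{(R-R_i)e_n}|^2\le cN^{-2}$. By the Efron--Stein inequality, $\Tr[CR]/N$ and $\ip{e_n}{Re_n}$ have variance $O(1/N)$. Hence \ref{A3} yields $y_{N,i}-y_N\conp0$. Taking expectations in
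\[
1+z\ip{e_n}{Re_n}=\frac1N\sum_i\frac z{y_{N,i}}\ip{e_n}{X_i}\ip{X_i}{R_ie_n}
\]
gives $\E\ip{e_n}{Re_n}=y_N/(z(\lambda_n-y_N))+o(1)$, uniformly in $n$. Summing with weights $\lambda_n/N$, we find $\psi(y_N)\to z$, so $y_N\to y(z)$. This proves \eqref{e:iso}. It also proves the first claim, because the $i$th diagonal entry of $(W-z)^{-1}$ is $-1/y_{N,i}$.

Since $\E\Tr W\le cN$, the left side of \eqref{e:det} tends to $\int\log|\lambda-z|\,d\mu(\lambda)$. This integral and the right side are real parts of analytic functions with the same derivative $1/y(z)$, and their difference vanishes as $z\to i\infty$.
\end{proof}

\subsection{Analysis of the non-Gaussian directions}

Here $\rho$ is fixed. For a finite set $T\subset\R^p$, write $|w|_T=\max_{\tau\in T}|\ip\tau w|$.

\begin{lem}\label{lem:dir}
There are deterministic sets $T=T_N$ of unit vectors with $\log|T|=o(N)$ and the following property. Let $a_1,\dots,a_m,w_1,\dots,w_{m'}$ be finitely many bounded sequences in $\R^p$ with $|w_j|_T\to0$ and $\ip{a_l}{w_j}\to0$. Let $Y'\sim\mathcal N(0,I_p)$ be independent of $Y$. Then the bounded Lipschitz distance between the laws of
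\[
\big(\ip Y{a_l},\ip Y{w_j}\big)_{l,j}\quad\text{and}\quad\big(\ip Y{a_l},\ip{Y'}{w_j}\big)_{l,j}
\]
tends to zero.
\end{lem}

\begin{proof}
Put $\Psi(w)=\E[(w+iY)e^{i\ip Yw}]$. We claim that for fixed $R,\epsilon>0$, the set $\{\Psi(w):\|w\|\le R\}$ has an $\epsilon$-net of size $e^{o(N)}$. We repeatedly use Bessel's inequality $\|\E[Yg(Y)]\|^2\le\E|g(Y)|^2$. The Jacobian of $\Psi$ is
\[
\E[(I-YY^\top)e^{i\ip Yw}]+iw\,\E[Y^\top e^{i\ip Yw}].
\]
The first matrix has operator norm at most $2$. By duality and \ref{A3}, it has trace norm $o(N)$, uniformly in $w$. So the squared Hilbert--Schmidt norm of the Jacobian is at most $o(N)+2\|w\|^2$.

Fix $s>0$ and let $\xi\sim\mathcal N(0,sI_p/p)$. By the Gaussian Poincar\'e inequality, the total variance of $\Psi(w+\xi)$ tends to zero. Since $\|Y\|^2/p\conp1$, its mean is
\[
\E\big[(w+iY+isY/p)\,e^{i\ip Yw}e^{-s\|Y\|^2/(2p)}\big]=e^{-s/2}\Psi(w)+o(1).
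\]
Both statements are uniform in $\|w\|\le R$. Thus $\Psi(w)$ can be recovered from the noisy observation $w+\xi$, however large $s$ is.

Suppose that $\|w_j\|\le R$ and that $\Psi(w_1),\dots,\Psi(w_n)$ are $\epsilon$-separated. The sets $B_j=\{x:\|e^{s/2}\Psi(x)-\Psi(w_j)\|<\epsilon/2\}$ are disjoint. The Cauchy--Schwarz inequality, applied to the Gaussian likelihood ratio, gives
\[
1/4\le\PR(w_j+\xi\in B_j)^2\le e^{pR^2/s}\,\PR(\xi\in B_j).
\]
Summing over $j$ yields $n\le4e^{pR^2/s}$. As $s$ is arbitrary, the claim follows.

Let $R\to\infty$ and $\epsilon\to0$ so slowly that the nets still have size $e^{o(N)}$. Let $T$ consist of the normalized nonzero real and imaginary parts of the net points. For bounded $a,w$ with $|w|_T\to0$, uniformly in $r\in[0,1]$,
\[
\frac d{dr}\Big(e^{\|a+rw\|^2/2}\,\E e^{i\ip Y{a+rw}}\Big)=e^{\|a+rw\|^2/2}\ip{\Psi(a+rw)}w\to0 .
\]
If also $\ip aw\to0$, then $\E e^{i\ip Y{a+w}}=e^{-\|w\|^2/2}\E e^{i\ip Ya}+o(1)$. Apply this to linear combinations of the $a_l$ and of the $w_j$. The laws in question are tight, so L\'evy's continuity theorem along subsequences completes the proof.
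\end{proof}

Since the sequences are arbitrary, the conclusion is uniform over vectors that obey the hypotheses with common bounds. Fix $\iota_N\to0$ with $\iota_N^{-2}\log(N|T|)=o(N)$. Let $\varphi_\theta$ be the density of $\mathcal N(0,\theta^2I_p/N)$.

\begin{lem}\label{lem:dens}
Fix $\theta,c>0$. Let $I\subset\{1,\dots,N\}$, $|t_i|\le c$ and $\nu^2=N^{-1}\sum_{i\in I}t_i^2\ge1/c$. Let $g_i(Y)\in[0,c]$ be $c$-Lipschitz functions of $(\ip Y{a_l})_{l\le4}$, where $\|a_l\|\le c$. Then, uniformly in these objects and in $x\in\R^p$,
\[
\E\Big[\varphi_\theta\Big(x-\frac1N\sum_{i\in I}t_iY_i\Big)\prod_{i\in I}g_i(Y_i)\Big]\le e^{o(N)}\Big(\frac N{2\pi\nu^2}\Big)^{p/2}\prod_{i\in I}\big(\E g_i(Y)+o(1)\big).
\]
\end{lem}

\begin{proof}
By Fourier inversion, the left side is at most
\[
\Big(\frac N{2\pi}\Big)^p\int e^{-N\theta^2\|w\|^2/2}\prod_{i\in I}\big|\E[g_i(Y)e^{\sqrt{-1}\,t_i\ip Yw}]\big|\,dw .
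\]
The region $\|w\|>R$ contributes at most $e^{-N\theta^2R^2/4}(N/\pi\theta^2)^{p/2}\prod_i\E g_i(Y)$. This obeys the asserted bound for a large constant $R$.

For $\|w\|\le R$, start with $\mathcal K=\operatorname{span}(a_l)$, and let $w'$ be the projection of $w$ on $\mathcal K^\perp$. As long as some $\tau\in T$ has $|\ip\tau{w'}|>\iota_N$, add it to $\mathcal K$. Each step lowers $\|w'\|^2$ by at least $\iota_N^2$, so there are at most $R^2\iota_N^{-2}$ steps. Lemma~\ref{lem:dir}, applied to $(a_l)$, $w-w'$ and $w'$, bounds the $i$th factor by $(\E g_i(Y)+o(1))e^{-t_i^2\|w'\|^2/2}$. Only $e^{o(N)}$ spaces $\mathcal K$ can occur, and their dimension is $o(N/\log N)$. For each of them,
\[
\int_{\|w\|\le R}e^{-N\nu^2\|w'\|^2/2}dw\le e^{o(N)}\big(2\pi/(N\nu^2)\big)^{p/2}.\qedhere
\]
\end{proof}

\subsection{A variational inequality}

Fix a regular $E$, and put $y=y(E)$, $\zeta=1/y$ and
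\[
H(\zeta')=\log|\zeta'|-E\re\zeta'-\int\log|1-\zeta'b| .
\]
For $s>0$, let $\ell_s=s\log s/(s-1)$, with $\ell_1=1$. The logarithmic mean lies strictly between the geometric and arithmetic means. Hence
\begin{equation}\label{e:means}
\ell_s^2<s\quad\text{and}\quad\log s<2(\ell_s-1)\qquad(s\ne1).
\end{equation}
Define $\zeta_s$ by $|\zeta_s|^2=s|\zeta|^2$, $\re\zeta_s=\ell_s\re\zeta$ and $\im\zeta_s\le0$. This curve is continuous, satisfies $\zeta_1=\zeta$, and is non-real for $s\ne1$. For $s$ in a compact subset of $(0,\infty)$, the numbers $|1-\zeta_st|$ are therefore bounded away from zero on $0\le t\le\max(b(0),\lambda_{K+1})$.

\begin{lem}\label{lem:var}
For all $s\ne1$, we have $H(\zeta_s)<H(\zeta)$.
\end{lem}

\begin{proof}
Put $r=\re\zeta/|\zeta|\in[-1,1]$ and
\[
\Delta_r(x)=\log\frac{x^2-2r\ell_sx+s}{x^2-2rx+1}-\frac{\log s-2r(\ell_s-1)x}{x^2-2rx+1}.
\]
Either $J(y)=1$, or $y$ is real and $J(y)<1$. In both cases, substituting \eqref{e:id} for $E$ gives
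\[
2\big(H(\zeta_s)-H(\zeta)\big)=-\int_{\{b>0\}}\Delta_r\Big(\frac1{|\zeta|b}\Big)+(1-J(y))\big(\log s-2(\ell_s-1)\big).
\]
By \eqref{e:means}, it suffices to show that $\Delta_r(x)>0$ for all $x>0$ at which it is defined. Direct calculation gives $\Delta_r(0)=\Delta_r'(0)=0$ and $\Delta_r(x)=O(x^{-2})$ at infinity. Consequently,
\[
\Delta_r'(x)\,(x^2-2rx+1)^2(x^2-2r\ell_sx+s)
\]
is a nonzero polynomial of degree at most three.

If $|r|<1$, Rolle's theorem provides a root on each open half-line, in addition to the root $0$. A positive zero of $\Delta_r$ would produce a fourth root. So $\Delta_r(x)\ne0$ for $x>0$. Strict concavity of the logarithm gives $\Delta_0(x)>0$, and positivity for $|r|<1$ follows by continuity in $r$.

If $|r|=1$, then $\Delta_r\ge0$ on the positive half-line by continuity. The polynomial vanishes at $0$, at $r$, and at an extremum with $\Delta_r\neq0$ on the half-line not containing $r$. A positive zero of $\Delta_r$ would be a minimum, and hence again a fourth root.
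\end{proof}

\subsection{Analysis of approximate eigenfunctions}\label{sec:core}

The next result splits an approximate eigenfunction into a Gaussian part $g$ and a remainder $h$. The remainder solves a population equation that is driven by a small number of curves.

\begin{prop}\label{prop:core}
Let $E$ be regular, $\zeta=1/y(E)$ and $\epsilon>0$. There is $\eta_0>0$ such that, for every test family, the following holds w.h.p. For each $u\in\widehat V(E,\eta_0)$ with $\|C^{1/2}u\|\ge\epsilon$, there are $g\perp e_1,\dots,e_K$, $h\in L^2$, $\nu\ge0$, and $w\in\R^N$ with at most $\epsilon N$ nonzero entries, such that
\begin{gather}
\|\sqrt E(u-\nu g)-h\|<\epsilon,\qquad\max_{F\in\mathcal F_N}|F(g)-\E F(G_E)|<\epsilon,\label{e:c1}\\
\|(1-\zeta C)h-A^*w\|<\epsilon,\label{e:c2}\\
\big|E\|w\|^2-\ip{A^*w}h\big|<\epsilon,\qquad\big|\nu^2+\|w\|^2-1\big|<\epsilon.\label{e:c3}
\end{gather}
\end{prop}

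\begin{proof}
We choose parameters independent of $N$ in the order
\[
1/\eta\ll1/\rho\ll1/\theta\ll L_1\ll L_1'\ll L_2\ll L_2'\ll\dots\ll L_{\lceil4/\theta^2\rceil+1},
\]
each sufficiently large in terms of the preceding ones, and set $\eta_0=\eta^3$. Constants $c$ may depend on $E$ and $\epsilon$ but not on these parameters. Constants in $O(\cdot)$ may also depend on $\eta$ and $\rho$. The sign $\approx$ means equality up to an error of norm $\omega(\eta)$.

Let $\mathcal E$ be the event that some $u$ violates the assertion, and select such a $u$ measurably. We will construct the required decomposition on $\mathcal E$, outside an event of vanishing probability. This proves $\PR(\mathcal E)\to0$.

\medskip\noindent\textbf{Step 1: Randomization.} Let $\xi\sim\mathcal N(0,I_N/N)$ be independent of the data, and put
\[
v=\frac{Au}{\|Au\|}+\eta^2|W-E-i\eta|^{-1}\xi,\qquad t=\sqrt N\,v,\qquad\delta=\eta^2+3\eta^3 .
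\]
Since $\|\xi\|\conp1$, w.h.p.
\begin{equation}\label{e:v}
\|v\|\approx1,\qquad A^*v\approx\sqrt E\,u,\qquad\|(W-E)v\|\le\eta^2+2\eta^3 .
\end{equation}
Let $\mathsf p$ be the conditional density of $t$ given the data. At the realized point, it equals $(2\pi\eta^4)^{-N/2}|\det(W-E-i\eta)|e^{-N\|\xi\|^2/2}$. By \eqref{e:det} and the continuity of $y(\cdot)$, w.h.p.
\begin{equation}\label{e:p}
\mathsf p(t)\le(2\pi e\delta^2)^{-N/2}e^{N\mathsf d},\qquad\text{for a constant }\mathsf d\approx-1-H(\zeta).
\end{equation}

\noindent\textbf{Step 2: Decomposition.} Since $\|v\|\le2$, there is an index $j$ such that the entries of $v$ with $L_j<|t_i|\le L_{j+1}$ have norm at most $\theta$. Write $(L,L',L_*)=(L_j,L_j',L_{j+1})$, and define
\[
S=S_0\cup\{i:|t_i|>L\},\qquad S_*=S_0\cup\{i:|t_i|>L_*\},\qquad I=S_*^c .
\]
Then $|S|\le5N/L^2$ and $|S_*|\le5N/L_*^2$ w.h.p. Let $v_0$ and $v_1$ be the restrictions of $v$ to $S_*$ and to $S^c$. Put $\tilde t=\sqrt Nv_1$ and $\nu=\|v_1\|$. We have $\|v-v_0-v_1\|\le\theta$. Moreover, $\|A^*v_0\|\le c$ by \eqref{e:v} and Lemma~\ref{lem:norm}.

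Equip $\R^{S_*}$ with the norm $\|w\|+\|A^*w\|$, which depends only on the curves in $S_*$. Round $v_0$ to a point $w$ of a $\theta$-net of the ball of radius $c$ in this norm. The net has at most $(3c/\theta)^{|S_*|}$ points.

Let $\mathcal M\subset\R^p$ be the smallest $D$-invariant subspace containing $\Pi A^*w$ and $e_1,\dots,e_K$, and let $x'$ be the projection of $Z^\top v_1$ on $\mathcal M^\perp$. As long as $|\ip\tau{Px'}|>\iota_N$ for some $\tau\in T$ and some eigenprojection $P$ of $D$, enlarge $\mathcal M$ by the $D$-invariant span of $\tau$. This stops after $O(\iota_N^{-2})$ steps. Round the projection of $Z^\top v_1$ on $\mathcal M$ to a point $a$ of a $1/N$-net of a ball of radius $O(1)$ in $\mathcal M$. With an independent $\xi'\sim\mathcal N(0,I_p/N)$, define
\[
x=Z^\top v_1-a+\theta\xi',\qquad h=A^*w+D^{1/2}a,\qquad f=D^{1/2}h\in\mathcal M .
\]
The projection $P_{\mathcal M}$ commutes with $D$. So, w.h.p.\ and with a deterministic $o(1)$,
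\begin{equation}\label{e:x}
\begin{gathered}
|x|_T+|Dx|_T+\|P_{\mathcal M}x\|=o(1),\qquad\|x\|=O(1),\\
\|D^{1/2}x\|\le c\nu+O(\theta),\qquad\|h\|+\|f\|\le c .
\end{gathered}
\end{equation}
By Lemma~\ref{lem:norm}, $\|A^*v-h-D^{1/2}x\|\le\omega(\rho)+O(\theta)$. We apply $A^\circ$ and use \eqref{e:v}. For small $\rho$ and $\theta$, this gives
\begin{equation}\label{e:eq}
\sqrt E\,u\approx h+D^{1/2}x,\qquad\frac1N\sum_{i\in I}\big(\ip{Y_i}{f+Dx}-E\tilde t_i\big)^2\le\delta^2 .
\end{equation}

Let $[\,\cdot\,]$ denote truncation to the interval $[-L',L']$. Let $\sigma^2$ be the number $\theta+N^{-1}\sum_{i\in I}(\tilde t_i-[\ip{Y_i}a])^2$, rounded up to a multiple of $1/N$. The \emph{label} consists of $j$, $S_*$, the positions of $w$ and $a$ in their nets, the chosen elements of $T$, and $\sigma$. For given $j$, there are at most $e^{N/L_*}$ labels. For a fixed label, the objects $w,\mathcal M,a,h,f$ are functions of the curves in $S_*$, so they are independent of $(Y_i)_{i\in I}$.

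We claim that w.h.p., for $r\in\{a,f\}$,
\begin{equation}\label{e:lln}
\frac1N\sum_{i\in I}[\ip{Y_i}r]^2=\|r\|^2+O(\theta),\qquad\frac1N\sum_{i\in I}\tilde t_i[\ip{Y_i}r]=\ip ar+O(\theta).
\end{equation}
For a fixed label, \ref{A2} and Hoeffding's inequality give the first relation with failure probability at most $2e^{-2N\theta^2/L'^4}$. As $L_*\gg L'$, a union bound over labels applies. The second relation follows from $|s-[s]|\le s^2/L'$, $|\tilde t_i|\le L\ll L'$, $\op{Z^\circ}=O(1)$ and $r\in\mathcal M$. In particular,
\begin{equation}\label{e:sig}
\sigma^2=\nu^2-\|a\|^2+O(\theta).
\end{equation}
Relations \eqref{e:x}--\eqref{e:lln} imply $\|f\|+\|Dx\|\le c\nu+2\delta$. On the other hand, $f+Dx\approx\sqrt E\,C^{1/2}u$, and $\|C^{1/2}u\|\ge\epsilon$. This gives the first two of the relations
\begin{equation}\label{e:nd}
\|f\|+\|Dx\|\ge1/c,\qquad\nu\ge1/c,\qquad\ip af+\ip x{Dx}\approx E\nu^2 .
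\end{equation}
The third follows by pairing the residuals in \eqref{e:eq} with $\tilde t$. Let $\mathcal G\subset\mathcal E$ be the event on which all statements so far hold. Then $\PR(\mathcal E\setminus\mathcal G)\to0$.

\medskip\noindent\textbf{Step 3: The entropy inequality.} Put $(\bar x,\bar a,\bar f)=(x,a,f)/\nu$ and
\[
Q=\|Dx\|^2+\delta^2,\qquad\beta=\frac{\sigma^2}Q,\qquad\Xi=\mathsf d+\frac12+\frac12\log\beta-\frac\beta2\|\bar f\|^2 .
\]
We show that every deterministic function $\phi\ge0$ with $\int\phi\,\varphi_1\le1$ satisfies
\begin{equation}\label{e:ent0}
\E\big[1_{\mathcal G}\,\phi(\bar x)e^{-N\Xi}\big]\le e^{O(\theta N)}.
\end{equation}
Given the data, $(t,x)$ has density $\mathsf p(t)\varphi_\theta(x+a-Z^\top v_1)$. We write the expectation as a sum over the label and $S$ and an integral over $(t,x)$. Fix these four objects and condition on the curves in $S_*$. Then $a,f,\tilde t,\nu,Q$ and $\Xi$ are deterministic. We may assume that they satisfy \eqref{e:x} and \eqref{e:nd}, since otherwise the integrand vanishes.

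Let $n_s$ be the $\mathcal N(0,s)$ density, and put $\kappa=E-\ip{\bar x}{D\bar x}$, so that $|\kappa|\le c$. For $i\in I$, define
\begin{align*}
g_i(Y)={}&n_{\delta^2}\big(\ip Y{f+Dx}-E\tilde t_i\big)\cdot n_{\sigma^2}\big(\tilde t_i-[\ip Ya]\big)\\
&\times\exp\Big(\min\Big\{\frac{\tilde t_i\ip Yx}{\nu^2},L'\Big\}\Big)\cdot\exp\Big(\frac{([\ip Yf]-\kappa\tilde t_i)^2}{2Q}\Big).
\end{align*}
On $\mathcal G$, we have the lower bound
\begin{equation}\label{e:low}
\prod_{i\in I}g_i(Y_i)\ge(2\pi e\delta^2)^{-\frac N2}(2\pi e\sigma^2)^{-\frac N2}\exp\Big(N\|\bar x\|^2+\frac{N\beta}2\|\bar f\|^2-O(\theta N)\Big).
\end{equation}
Indeed, the first two factors are bounded by \eqref{e:eq} and by the definition of $\sigma$. Replacing $|I|$ by $N$ costs $e^{O(\theta N)}$. For the third factor, $\ip{Z^\top v_1}x=\|x\|^2+O(\theta)$, and the minimum changes the sum of exponents by $O(NL^2/L')$. For the fourth, \eqref{e:lln} and \eqref{e:sig} give
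\[
\frac1N\sum_{i\in I}([\ip{Y_i}f]-\kappa\tilde t_i)^2=\|f\|^2-2\kappa\ip af+\kappa^2\nu^2+O(\theta)\ge\sigma^2\|\bar f\|^2-O(\theta),
\]
where we minimized over $\kappa$ and used $|\ip af|\le\|a\|\|f\|$.

Next we bound $\E g_i(Y)$ from above. By \eqref{e:x} and Lemma~\ref{lem:dir}, we may replace $(\ip Yx,\ip Y{Dx})$ by $(\ip{Y'}x,\ip{Y'}{Dx})$ at a cost of $o(1)$. We then drop the minimum. For every real $s$,
\[
\E\Big[n_{\delta^2}\big(s+\ip{Y'}{Dx}-E\tilde t_i\big)e^{\tilde t_i\ip{Y'}x/\nu^2}\Big]=e^{\tilde t_i^2\|x\|^2/(2\nu^4)}\,n_Q(s-\kappa\tilde t_i).
\]
Since $|\kappa\tilde t_i|\le L'$, we have $|s-\kappa\tilde t_i|\ge|[s]-\kappa\tilde t_i|$. Therefore
\begin{equation}\label{e:up}
\E g_i(Y)\le e^{\tilde t_i^2\|x\|^2/(2\nu^4)}(2\pi Q)^{-1/2}\,\mathsf k(\tilde t_i)+o(1),
\end{equation}
where $\mathsf k(s)=\E\,n_{\sigma^2}(s-[\ip Ya])$. This is a probability density, bounded by $\theta^{-1/2}$, that does not depend on $(t,x)$. It is bounded below on $[-L,L]$, so the error in \eqref{e:up} is also a relative error $o(1)$.

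We now combine \eqref{e:p}, \eqref{e:low}, Lemma~\ref{lem:dens} and \eqref{e:up}. The expectation over the curves in $I$ satisfies
\[
\E\big[1_{\mathcal G}\,\mathsf p(t)\,\varphi_\theta(x+a-Z^\top v_1)\big]\le e^{N\Xi+O(\theta N)}\,\varphi_\nu(x)\prod_{i\in I}\mathsf k(\tilde t_i),
\]
where $1_{\mathcal G}$ includes the requirement that the label and $S$ take the fixed values. Multiply by $\phi(x/\nu)e^{-N\Xi}$ and integrate. The integral over $x$ is at most one, and so is the integral over $(t_i)_{i\notin S}$. The coordinates in $S$ range over a ball of radius $2\sqrt N$ and dimension at most $5N/L^2$. Its volume, the factor $\mathsf k(0)^{|S\setminus S_*|}$, and the number of labels and sets $S$ are all at most $e^{O(\theta N)}$. This proves \eqref{e:ent0}. By Markov's inequality, on $\mathcal G$ and outside an event of vanishing probability,
\begin{equation}\label{e:ent}
N^{-1}\log\phi(\bar x)\le\Xi+\eta .
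\end{equation}

\noindent\textbf{Step 4: Three choices of $\phi$.} First take $\phi=1$. Then $\beta\|\bar f\|^2\le c+\log\beta$. Since also $\beta\|Dx\|^2\le\sigma^2\le c$, \eqref{e:nd} gives $1/c\le\beta\le c$.

Second, let $\phi_s\varphi_1$ be the density of independent centered normal coordinates, with variances $N^{-1}|1-\zeta_sd_n|^{-2}$ for $n>K$ and $N^{-1}$ for $n\le K$. By \ref{A1}, \eqref{e:tail} and \eqref{e:x}, locally uniformly in $s$,
\begin{equation}\label{e:phis}
N^{-1}\log\phi_s(\bar x)\approx\int\log|1-\zeta_sb|+\re\zeta_s\,\ip{\bar x}{D\bar x}-\tfrac12|\zeta_s|^2\|D\bar x\|^2 .
\end{equation}
We use \eqref{e:ent} for all $s$ in a finite grid of mesh $\eta$, and pick the grid point with $|\zeta_s|^2\approx\beta$. By \eqref{e:sig} and \eqref{e:nd},
\[
\beta\|D\bar x\|^2\le\sigma^2/\nu^2\approx1-\|\bar a\|^2,\qquad\ip{\bar x}{D\bar x}\approx E-\ip{\bar a}{\bar f}.
\]
Inserting these relations and completing the square, we obtain
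\begin{equation}\label{e:key}
-\eta\le\Xi-N^{-1}\log\phi_s(\bar x)\le H(\zeta_s)-H(\zeta)-\tfrac12\|\bar a-\zeta_s\bar f\|^2+\omega(\eta).
\end{equation}
The point $s$ lies in a compact set that does not depend on $\eta$. Lemma~\ref{lem:var} therefore forces $s\approx1$. By \eqref{e:phis} and \eqref{e:key},
\begin{equation}\label{e:fin}
a\approx\zeta f,\qquad\Xi\le N^{-1}\log\phi_1(\bar x)+\omega(\eta).
\end{equation}

Third, put $g=E^{-1/2}\sum_{K<n\le p}\sqrt{d_n}\,\bar x_ne_n$, and let $B$ be the set of $\bar x\in\R^p$ for which the second inequality in \eqref{e:c1} fails. If $\bar x$ had density $\phi_1\varphi_1$, then $g$ would be Gaussian with a covariance of norm at most $c/N$. By \eqref{e:tail}, it could be coupled to $G_E$ with mean squared error $\omega(\rho)$. Gaussian concentration and a union bound over $\mathcal F_N$ thus give $\int_B\phi_1\varphi_1\le e^{-N/c}$. Take $\phi=e^{N/c}\phi_11_B$ in \eqref{e:ent}. If $\bar x\in B$, then \eqref{e:fin} yields $1/c\le\omega(\eta)$, which is false for small $\eta$. Hence $\bar x\notin B$, and with \eqref{e:eq} we have proved \eqref{e:c1}.

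Multiplying $a\approx\zeta f$ by $D^{1/2}$ gives $h-A^*w\approx\zeta Ch$, which is \eqref{e:c2}. Finally, $\nu^2+\|w\|^2\approx\|v\|^2\approx1$, and
\[
E\|w\|^2\approx\ip w{Wv}\approx\ip{A^*w}{h+D^{1/2}x}\approx\ip{A^*w}h,
\]
because $D^{1/2}A^*w\in\mathcal M$. This is \eqref{e:c3}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:iff}, \ref{thm:all} and \ref{thm:bbp}}

We always add the norm to the test family. The vectors $g$ and $h$ in Proposition~\ref{prop:core} are then bounded by constants that do not depend on $\epsilon$. Note also that the variance of $\|G_E\|$ is $O(1/N)$.

\begin{proof}[Proof of Theorem \ref{thm:iff}]
\textbf{(a) implies (b).} Filters preserve \ref{A2} and \ref{A3}, so we may take $\Phi$ to be the identity. Since $d\le1$, it suffices to treat the indices with $E_k$ in a compact set $\mathcal B_0\subset\mathcal B$. For these indices, $\max_k|\hat\lambda_k-E_k|\conp0$ by Lemma~\ref{lem:glob}. Choose $F_k$ that attains $d(\hat e_k,G_{E_k})$ up to $1/N$ in the dual formula. Fix $\rho$, and apply Proposition~\ref{prop:core} with the test family formed by the $F_k$ and $\|(1-\Pi)\,\cdot\|$.

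As $\zeta$ is not real, the imaginary part of \eqref{e:c2} gives $\|Ch\|\le c\epsilon$, so $\|\Pi h\|\le c\epsilon/\rho$. By \eqref{e:c1} and \eqref{e:tail}, $\|(1-\Pi)h\|\le c\|(1-\Pi)u\|+c\epsilon+\omega(\rho)$. By \eqref{e:norm}, $|\|g\|-1|\le2\epsilon$, and so $\|u-g\|\le c(\|h\|+\epsilon)$. The map $E\mapsto G_E$ is mean-square continuous on $\mathcal B_0$, uniformly in $N$. Covering $\mathcal B_0$ by finitely many windows, we get w.h.p., for all these $k$,
\[
|F_k(\hat e_k)-\E F_k(G_{E_k})|\le c\epsilon/\rho+c\|(1-\Pi)\hat e_k\|+\omega(\rho).
\]
If $\|C^{1/2}\hat e_k\|<\epsilon$, this bound is trivial, because then $\|\Pi\hat e_k\|\le\epsilon/\sqrt\rho$. Moreover,
\[
\frac1N\E\sum_k\hat\lambda_k\|(1-\Pi)\hat e_k\|^2=\frac1N\Tr[(1-\Pi)C]\le\omega(\rho).
\]
Average over $k$, take expectations, and let $N\to\infty$, $\epsilon\to0$ and $\rho\to0$ in this order.

\medskip\noindent\textbf{(b) implies (a).} Fix $\rho$; constants may depend on it. For small $\gamma>0$, let $P_1,P_2$ be any sequences of mutually orthogonal projections of rank $n=\lfloor\gamma N\rfloor$ in $\R^p$. The variables $r_l=\|P_lY\|^2/n$ have mean one and bounded moments of order $q/2$. Consider the filter
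\[
\Phi X=(\sqrt2P_1+P_2)Y,
\]
whose bulk function is $2\cdot1_{[0,\gamma)}+1_{[\gamma,2\gamma)}$. We compute in two ways how much of the leading $n$ eigenfunctions lies in the range of $P_2$.

For Gaussian data with this covariance, $\op{\widehat C-C}\le\omega(\gamma)$ w.h.p. Hence $|E_k-2|\le\omega(\gamma)$ for $k\le n$. In the bulk, the Cauchy--Schwarz inequality and $J=1$ give $|E-y(E)|\le\int b+(\int b^2)^{1/2}\le\omega(\gamma)$. By \eqref{e:G}, $\E\|P_2G_{E_k}\|^2\le2\gamma(1+\omega(\gamma))$ whenever $k\le n$ and $E_k\in\mathcal B$. So (b) implies
\begin{equation}\label{e:leak}
2\sum_{k\le n}\E\|P_2\hat e_k\|^2\le4\gamma^2N(1+\omega(\gamma)).
\end{equation}

On the range of $P_1+P_2$, write the empirical covariance of the filtered data as $I+P_1+\Delta$. Split $\Delta=\Delta'+\Delta''$ into the centered contributions of the curves with $\|\Phi X_i\|^2\le\sqrt\gamma N$ and of the others. Lemma~\ref{lem:glpt}(b) gives $\op{\Delta'}\le\omega(\gamma)$ w.h.p., and the moment bound on $r_l$ gives $\E\|\Delta''\|_2^2\le\omega(\gamma)\gamma^2N$. On the former event, the curves of the first kind already span the range of $P_1+P_2$. The projection $\widehat P$ on $\hat e_1,\dots,\hat e_n$ then satisfies $\|\widehat P-P_1\|_2^2=2\sum_{k\le n}\|P_2\hat e_k\|^2$.

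As $\widehat P$ commutes with $P_1+\Delta$, the commutator $P_1\Delta-\Delta P_1$ equals the commutator of $P_1-\widehat P$ with $P_1+\Delta$. Therefore
\[
\|P_1\Delta-\Delta P_1\|_2\le(1+2\op{\Delta'})\|\widehat P-P_1\|_2+2\|\Delta''\|_2 .
\]
The left side has second moment $4n^2\E[r_1r_2]/N$. The Marcinkiewicz--Zygmund inequality gives $\E\|\Delta\|_2^{q/2}\le cN^{q/4}$, so events of vanishing probability contribute $o(N)$ to this moment. With \eqref{e:leak}, we conclude that $\E[r_1r_2]\le1+\omega(\gamma)$. This holds uniformly in $P_1,P_2$, since the sequences were arbitrary.

Any projection $P$ in $\R^p$ is a sum of $m\le c/\gamma$ mutually orthogonal projections of rank $n$ and a remainder of smaller rank. Hence
\[
\operatorname{Var}(\|PY\|^2/N)\le2\gamma^2\big(m^2\omega(\gamma)+cm\big)+c\gamma^2\le\omega(\gamma),
\]
so these variances tend to zero uniformly in $P$. A symmetric matrix of norm at most one is a difference of two averages of projections. This proves \ref{A3} for $\Pi X$. Letting $\rho\to0$ and using \eqref{e:tail} proves it for $X$.
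\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Now $S_0$ is empty w.h.p., so $\op A\le c$ and $\op{(1-\Pi)A^*}\le\omega(\rho)$. For $u\in\widehat V(E,E/2)$, we have $u=A^*v$ with $\|v\|\le c$. Thus $\|\Pi u\|\ge1/2$ for a fixed small $\rho$, and $\|C^{1/2}u\|\ge1/c$. Proposition~\ref{prop:core} with small $\epsilon$ therefore applies to every $u\in\widehat V(E,\eta_0)$.

Write $\approx$ for equality up to $\omega(\epsilon)$. Let $\Lambda$ be a deterministic diagonal operator with bounded complex entries. Then, w.h.p.\ and for all $w$ as in the proposition,
\begin{equation}\label{e:rip}
\ip{A^*w}{\Lambda A^*w}\approx\|w\|^2\Tr[\Lambda C]/N .
\end{equation}
For $\Lambda\ge0$, this follows from Lemma~\ref{lem:glpt}(a), applied to $\Lambda^{1/2}X_i$, and from \ref{A4} for the diagonal terms. The general case follows by linearity.

Taking for $\Lambda$ the projection on $e_1,\dots,e_K$, we see that these coordinates of $A^*w$ are negligible. Next let $\Lambda$ equal $(1-\zeta C)^{-1}$ on their orthogonal complement and zero on their span. By \eqref{e:c3}, \eqref{e:c2} and \eqref{e:rip},
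\[
E\|w\|^2\approx\ip{A^*w}h\approx\ip{A^*w}{\Lambda A^*w}\approx\|w\|^2\int\frac b{1-\zeta b}=\|w\|^2\,(E-y(E)).
\]
Since $y(E)\ne0$, we get $w\approx0$, and then $\nu\approx1$ and $(1-\zeta C)h\approx0$. On the range of $P_E$, the operator $1-\zeta C$ has a bounded inverse. So $P_Eh\approx0$ and $P_Eu\approx g$. The claim follows from \eqref{e:c1}, after renaming $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bbp}]
For $E>E_+$, we have $y(E)>y_+$ and $J(y(E))<1$, so the limit in \eqref{e:norm} is less than one. Apply Theorem~\ref{thm:all} with $F=\|\cdot\|$. For some $\eta>0$, w.h.p.\ no $u\in\widehat V(E,\eta)$ satisfies $P_Eu=u$. Hence $[E-\eta,E+\eta]$ contains no eigenvalue if $E\notin\{\psi(s_1),\dots,\psi(s_M)\}$, and at most one eigenvalue otherwise.

For $k\le M$, the limit of the Stieltjes transform in \eqref{e:iso} with $n=k$ is unbounded near $\psi(s_k)$. Every neighborhood of $\psi(s_k)$ therefore contains an eigenvalue w.h.p. Since $\op{\widehat C}\le c$ w.h.p., a finite covering gives $\hat\lambda_k\conp\psi(s_k)$ for $k\le M$ and $\hat\lambda_{M+1}\le E_++o_P(1)$. Lemma~\ref{lem:glob} supplies the matching lower bound in (ii) and the eigenvalue limit in (iii).

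In (i), \eqref{e:norm} and $\psi'(s_k)=1-J(s_k)$ give $\ip{\hat e_k}{e_k}^2=1-\|P_E\hat e_k\|^2\conp a_k^2$. In (ii) and (iii), the limit in \eqref{e:norm} is one, so $\|\hat e_k-P_E\hat e_k\|\conp0$. In all cases, Theorem~\ref{thm:all} and duality give $d(P_E\hat e_k,G_E)\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:dep}}

We identify $X$ isometrically with the restriction of $U$ to $[0,N]$, and put $\Delta_{jl}=\|U_j-U_j^{(l)}\|$. Lemma~\ref{lem:bblm} is used three times.

For $\Theta=\pm\ip Xg$, with segments $g_j$, we have $|\Theta-\Theta^{(l)}|\le\sum_j\|g_j\|\Delta_{jl}$. The inequalities of Minkowski and Young then give \ref{A2}.

For $\Theta=\pm\|X\|^2$, the $L^{q/2}(\PR)$-norm of $\Theta-\Theta^{(l)}$ is at most $c\sum_{j=1}^N\vartheta_{j-l}$. Hence $\E|\Theta-\E\Theta|^{q/2}\le cN^{q/4}$, and deviations of size $\epsilon N$ have probability $o(1/N)$.

For $\Theta=\|\Lambda^{1/2}X\|$ with $0\le\Lambda\le1$, convexity gives $\Theta-\Theta^{(l)}\le\sum_j\|g_j\|\Delta_{jl}$, where $g$ is a subgradient at $X$ and $\|g\|\le1$. By Schur's test,
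\[
\sum_l(\Theta-\Theta^{(l)})_+^2\le\Big(\max_j\sum_l\Delta_{jl}\Big)\Big(\sup_l\sum_j\Delta_{jl}\Big).
\]
Each factor has $q$th moment at most $cN$, so $\E(\Theta-\E\Theta)_+^q\le cN$. Since $(\E\Theta)^2\le\Tr[\Lambda C]\le cN$, the upper tail in \ref{A4} is $O(N^{1-q/2})=o(1/N)$. The lower tail follows from $\ip X{\Lambda X}=\|X\|^2-\ip X{(1-\Lambda)X}$, and general $\Lambda$ follow by linearity.

In the stationary case, let $\mathcal T(\mathfrak g)$ be the compression to $[0,N]$ of the Fourier multiplier with a bounded, integrable symbol $\mathfrak g\ge0$. Then $C=\mathcal T(\mathfrak f)$ and $\Tr\mathcal T(\mathfrak g)=N\int\mathfrak g$. The block of the multiplier between $[0,N]$ and its complement has squared Hilbert--Schmidt norm $\int|\hat{\mathfrak g}(s)|^2\min(|s|,N)ds=o(N)$. Hence $\|\mathcal T(\mathfrak f^{j+1})-\mathcal T(\mathfrak f)\mathcal T(\mathfrak f^j)\|_1=o(N)$ for $j\ge1$. By polynomial approximation, we obtain the Szeg\H o-type relation
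\begin{equation}\label{e:sz}
\|C\chi(C)-\mathcal T(\mathfrak f\,\chi(\mathfrak f))\|_1=o(N)
\end{equation}
for every continuous $\chi\ge0$ on $[0,\max\mathfrak f]$.

Taking traces shows that $N^{-1}\#\{n:\lambda_n>s\}$ converges to the measure of $\{b>s\}$ for almost every $s>0$. The integrals over $s$ converge too, so Scheff\'e's lemma gives \ref{A1}. Rearrangement preserves the Lipschitz property, and $\lambda_1\le\max\mathfrak f=b(0)$. This gives \ref{A5}.

Finally, take $\chi(s)=|y|^2/(E|y-s|^2)$ with $y=y(E)$. The covariances of $G_E$ and $V(N\cdot)$ are $\Gamma_1=C\chi(C)/N$ and $\Gamma_2=\mathcal T(\mathfrak f\chi(\mathfrak f))/N$. Generating both functions from the same white noise gives a mean squared distance $\|\Gamma_1^{1/2}-\Gamma_2^{1/2}\|_2^2$. By the Powers--St\o rmer inequality, this is at most $\|\Gamma_1-\Gamma_2\|_1$, which tends to zero by \eqref{e:sz}. Theorem~\ref{thm:bbp} completes the proof.\qed

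\section{Background results}\label{sec:back}

Since $\psi(y)=y+\int b+\int b^2/(y-b)$, Lemmas 2--4 of \citet{Bia} apply to $\psi$ and give the following.

\begin{lem}\label{lem:biane}
The set $\Omega=\{y:\im y>0,\ J(y)<1\}$ is the region above the graph of a continuous nonnegative function on $\R$. The map $\psi$ is conformal from $\Omega$ onto the upper half-plane and extends to a homeomorphism of the closures.
\end{lem}

Our $y(\cdot)$ is the inverse of this map. As $\im\psi(y)=(1-J(y))\im y$, there is no other solution in the upper half-plane. For real $E$, we have $J(y(E))\le1$, with equality if $y(E)$ is not real. Also $\psi(i\epsilon)\to0$ as $\epsilon\to0$, so $y(E)\ne0$ for $E>0$. By Stieltjes inversion, $\mu$ has density $\im y(E)/(\pi|y(E)|^2)$ on $(0,\infty)$.

\begin{lem}\label{lem:glpt}
Let $q>4$, and let $U_1,\dots,U_N$ be independent random vectors in a separable Hilbert space with $\E|\ip{U_i}g|^q\le\|g\|^q$ for all $g$. Put $m=\max_i\|U_i\|^2/N$. There are $c,\vartheta>0$, depending only on $q$, such that for each fixed $\epsilon\in(0,1]$ the following hold w.h.p.
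\begin{enumerate}[label=(\alph*)]
\item For all unit vectors $w\in\R^N$ with at most $\epsilon N$ nonzero entries,
\[
N^{-1}\Big|\sum_{i\ne j}w_iw_j\ip{U_i}{U_j}\Big|\le c\epsilon^\vartheta(1+m).
\]
\item If the dimension tends to infinity and is at most $\epsilon N$, then
\[
\Big\|N^{-1}\sum_i\big(U_i\otimes U_i-\E[U_i\otimes U_i]\big)\Big\|_{\mathcal L}\le c(m+\epsilon^\vartheta).
\]
\end{enumerate}
\end{lem}

Part (a) follows from Theorem 2.1 of \citet{GLPT} with $t=N^{1/4+1/q}$. That bound does not involve the dimension, so it extends to Hilbert spaces by projection. Part (b) follows from their Theorem 1.2.

\begin{lem}\label{lem:bblm}
Let $r\ge2$, and let $\Theta$ be a function of independent variables $(\varepsilon_l)$ with $\E|\Theta|^r<\infty$. Then
\[
\E(\Theta-\E\Theta)_+^r\le c_r\,\E\Big(\sum_l(\Theta-\Theta^{(l)})_+^2\Big)^{r/2}.
\]
\end{lem}

This follows from Theorem 2 of \citet{BBLM}. It extends from finitely to countably many variables by Jensen's inequality and martingale convergence.

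\end{document}
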